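# Grid Graphs Are Nearly Worst-Case for the Geometric Embedding of Minimum Multiway Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum multiway cut problem asks for the cheapest set of edges that separates $k$ given terminals. The best known approximation algorithms round the simplex relaxation of Călinescu, Karloff, and Rabani, whose integrality gap $\tau_k$ is unknown for every $k\ge4$. Shin obtained lower bounds on $\tau_k$ from a linear program that optimizes edge weights on a grid of mesh $1/d$ in the simplex. For $k\ge4$, no rate of convergence seems to have been known for its value $\gamma_k(d)$.

We prove that $\tau_k-\gamma_k(d)=O_k(d^{-\alpha_k})$ for every fixed $k\ge3$, where $1/\alpha_k=2^{O(k^2)}$. Thus, for fixed $k$, a graph and a rounding scheme within $\varepsilon$ of the integrality gap can both be specified on a grid of size polynomial in $1/\varepsilon$. We also show that $\tau_k$ is within $O(k^{-1/2})$ of its limit, so that this limit is a computable number. The constants are too large to improve any current numerical bound.

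# Chapter 1. Introduction

An instance of minimum multiway cut is a weighted graph with $k$ terminals, which must be separated from one another as cheaply as possible. The relaxation of Călinescu, Karloff, and Rabani [6] places the nodes in a simplex, and a random partition of the simplex then yields a cut. Under the Unique Games Conjecture, the integrality gap of this relaxation is exactly the threshold of polynomial-time approximability [14].

Shin [17] describes two tasks in determining this gap: finding a worst-case graph and finding an optimal cutting scheme. Both are infinite-dimensional problems, and computational studies replace them with problems on a grid. We show that, for fixed $k$, the error of this replacement is polynomially small in the mesh.

## 1.1 Problem Definition

A *labeling* assigns an element of $[k]=\{1,\dots,k\}$ to each node. It is a *$k$-way cut* if terminal $i$ receives label $i$ for every $i$. Its cost is the weight of the edges whose endpoints have different labels. The least cost of a $k$-way cut of $G$ is $w_0(G)$.

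Let $\Delta_k$ be the probability simplex, with vertices $e^1,\dots,e^k$, and write $|x|=\frac12\|x\|_1$. An *embedded graph* has its nodes in $\Delta_k$, with terminal $i$ at $e^i$. Its *volume* is the sum of $w_{xy}|x-y|$ over its edges. The integrality gap is
$$\tau_k=\sup_G \frac{w_0(G)}{\operatorname{vol}(G)}.$$
This sequence is nondecreasing and is at most $3/2$ [6]. We call its limit $\tau_\infty$.

The nodes of the *size-$d$ grid graph* are the points of $\Delta_k$ whose coordinates are multiples of $1/d$. Its edges join nodes at distance $1/d$. Let $\gamma_k(d)$ be the largest value of $w_0/\operatorname{vol}$ over nonnegative weightings of this graph. This is the value of the linear program LP2 in [17, §4.3.1].

## 1.2 Prior Work

Karger et al. [10] and Cheung, Cunningham, and Tang [9] proved that $\tau_3=12/11$. In that case the grid values approach the limit with error of order $1/d$. Their lower bounds rely on planarity. The best bounds in the literature for many terminals are $1.2325\le\tau_\infty\le1.2787$, due to Chakarov and Makarychev [7] and to Brakensiek et al. [3].

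Shin [17] solved the grid program on 35 nodes for $k=4$ and $k=5$. His search over other embedded graphs found nothing better, and he suggested that grids are the worst case. Grids also underlie the lower bounds of [1, 4], and [4] proves that a flow relaxation of the grid problem converges to a continuous program.

Every instance has a rational optimal embedding, which implies $\tau_k=\sup_d\gamma_k(d)$. This argument puts no bound on the denominator needed for a given accuracy. Raghavendra and Steurer [15] obtained effective bounds for constraint satisfaction problems. Their errors are additive in the total weight, of which a multiway cut may be an arbitrarily small fraction.

## 1.3 Our Results

A *cutting scheme* is a random $k$-way cut of the whole simplex. It has *density at most $t$* if it separates each pair $x,y$ with probability at most $t|x-y|$. The existence of such a scheme implies $\tau_k\le t$.

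**Theorem 1.** *For each $k\ge3$ there are positive constants $C_k$ and $\alpha_k$, computable from $k$ and with $1/\alpha_k=2^{O(k^2)}$, such that the following holds. For every integer $d\ge C_k$, there is a cutting scheme of density at most $\gamma_k(d)+C_kd^{-\alpha_k}$. It is obtained, by the procedure of Section 5.1, from a distribution on at most $k^2(d+1)^{k-1}$ labelings of the size-$d$ grid. In particular,*
$$\gamma_k(d)\le\tau_k\le\gamma_k(d)+C_kd^{-\alpha_k}.$$

This proves an asymptotic form of Shin's suggestion. No graph, however large, beats the size-$d$ grid by more than $C_kd^{-\alpha_k}$. Convergence in the number of terminals is also polynomial.

**Theorem 2.** *For every $k\ge3$, we have $\tau_k\le\tau_\infty\le\tau_k+172/\sqrt k$.*

**Corollary 3.** *Fix $k\ge3$. For $0<\varepsilon<1/2$, some graph with $\operatorname{poly}(1/\varepsilon)$ nodes has integrality gap at least $\tau_k-\varepsilon$, and $\tau_k$ can be computed to within $\varepsilon$ in time $2^{\operatorname{poly}(1/\varepsilon)}$. The polynomials depend on $k$. Moreover, $\tau_\infty$ is computable.*

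*Proof.* Take $d\ge C_k$ with $C_kd^{-\alpha_k}\le\varepsilon$. The grid has at most $(d+1)^{k-1}$ nodes, and $\gamma_k(d)$ is the value of a linear program with one constraint per cut and one normalization. To approximate $\tau_\infty$, first choose $k$ by Theorem 2. □

Rounding each point to the nearest grid node does not prove Theorem 1. Already for $k=3$, this stretches short aligned segments by an average factor of $4/3$, whatever the mesh. We use an interpolation that loses nothing except near *junctions*, where three labels meet. The main work is to show that optimal labelings have few junctions. The exponent in this bound must be independent of the ratios between edge weights, since those ratios grow with the accuracy sought.

## 1.4 Presentation Overview

Chapter 2 collects the rounding tools. Chapter 3 gives the interpolation, and Chapter 4 counts junctions. Theorems 1 and 2 are proved in Chapters 5 and 6. Chapter 7 lists what remains open.

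# Chapter 2. Background

## 2.1 Density and alignment

Let $R=\{e^i-e^j:i<j\}$. A segment is *aligned* if it is parallel to a member of $R$. Any two points $x,y\in\Delta_k$ are joined within $\Delta_k$ by a path of aligned segments of total length $|x-y|$ [6]. Separation probabilities obey the triangle inequality, so density bounds need only be checked on short aligned segments.

We also use the following result [10, Theorem 2.3].

**Theorem 4 (Karger et al.).** *There is a cutting scheme of $\Delta_k$ with density at most $\tau_k$.*

## 2.2 Two rounding tools

The first tool is correlated sampling [11], in the exponential-clocks form of [5].

**Lemma 5.** *There is a random map $L:\Delta_k\to[k]$ with $\Pr[L(p)=i]=p_i$ and $\Pr[L(p)\ne L(q)]\le2|p-q|$. If $p$ and $q$ are supported in a common pair of labels, the latter probability equals $|p-q|$.*

*Proof.* Take independent standard exponential variables $Z_i$, and let $L(p)$ minimize $Z_i/p_i$. This gives the stated marginals. If $p_i,q_i>0$, then
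$$\Pr[L(p)=L(q)=i]=\frac1{\sum_j\max(p_j/p_i,\,q_j/q_i)}\ge\frac{\min(p_i,q_i)}{1+|p-q|}.$$
Summing over $i$ gives agreement with probability at least $1-2|p-q|$. On a pair $\{i,j\}$, the rule compares $p_i$ with $Z_i/(Z_i+Z_j)$, which is uniform on $[0,1]$. □

The second tool corrects mislabeled vertices.

**Lemma 6.** *Suppose a random labeling of a simplex mislabels each vertex with probability at most $\eta$. It can be made into a cutting scheme while increasing the probability of separating $x,y$ by at most $4\eta|x-y|$.*

*Proof.* Choose $\theta$ independently and uniformly from $[1/2,1)$. For each mislabeled vertex $e^i$, give label $i$ to the corner $\{x_i>\theta\}$. These corners are disjoint. A pair becomes newly separated only if $\theta$ lies between $x_i$ and $y_i$ for some mislabeled $e^i$. This has probability at most $\sum_i2\eta|x_i-y_i|$. □

## 2.3 Notation

In Chapters 3–5 we fix $k\ge3$ and set
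$$n=k-1,\qquad m=\binom k2,\qquad\kappa=k^2.$$
The letter $C$ denotes a constant computable from $k$, which may change from line to line.

Let $H_t=\{x\in\mathbb R^k:\sum_ix_i=t\}$, with Lebesgue measure in the first $n$ coordinates. We multiply grid coordinates by $d$, so the node set becomes $V_d=H_d\cap\mathbb Z_{\ge0}^k$. The edge $\{z-v,z\}$, for $v\in R$, is denoted $(z,v)$. It still has length $1/d$ in volume calculations.

# Chapter 3. Interpolating Labelings of the Grid

## 3.1 The kernel

Choose a smooth function $\beta\ge0$ on $H_0$, supported in $\{|x|\le n\}$, whose translates by $H_0\cap\mathbb Z^k$ sum to 1. For example, in the first $n$ coordinates, convolve the indicator of $[-\frac12,\frac12)^n$ with a smooth probability density supported in that cube.

Let $\psi$ be the convolution of $\beta$ with the uniform probability measures on all the segments $[0,v]$, $v\in R$. Let $\psi_v$ be the same convolution with $[0,v]$ omitted. These functions are smoothed box splines [2]. Each is nonnegative, is supported in $\{|x|\le\kappa\}$, has integral 1, and has lattice translates summing to 1. Since $\psi(x)=\int_0^1\psi_v(x-tv)\,dt$, we have
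$$\partial_v\psi(x)=\psi_v(x)-\psi_v(x-v).\tag{3.1}$$

For a labeling $f:V_d\to[k]$, define
$$F(x)=\sum_{z\in V_d}\psi(x-z)\,e^{f(z)}.$$
If all coordinates of $x\in H_d$ are at least $\kappa+1$, then $F(x)\in\Delta_k$. At such points, (3.1) and a shift of the summation index give
$$\partial_vF(x)=\sum_z\psi_v(x-z)\bigl(e^{f(z)}-e^{f(z-v)}\bigr).\tag{3.2}$$

## 3.2 The cost of interpolation

Call $z\in V_d$ a *junction* of $f$ if $f$ takes at least three values on $\{z'\in V_d:|z'-z|\le3\kappa\}$. Set
$$c_f(z,v)=\mathbf 1[f(z)\ne f(z-v)]\cdot\bigl(1+\mathbf 1[z\text{ is a junction}]\bigr).$$

**Lemma 7.** *Let $v\in R$ and $\ell\ge0$. Suppose $x,x+\ell v\in H_d$ have all coordinates at least $\kappa+1$. Then*
$$\Pr\bigl[L(F(x))\ne L(F(x+\ell v))\bigr]\le\int_0^\ell\sum_z\psi_v(x+tv-z)\,c_f(z,v)\,dt.$$

*Proof.* By subdivision we may assume $\ell\le1$. Let $Z$ be the set of nodes within distance $\kappa$ of the segment. Its diameter is at most $2\kappa+1\le3\kappa$. By (3.2),
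$$|F(x)-F(x+\ell v)|\le\int_0^\ell\sum_{z\in Z}\psi_v(x+tv-z)\,\mathbf 1[f(z)\ne f(z-v)]\,dt.$$
If $f$ takes at most two values on $Z$, apply the equality in Lemma 5. Otherwise every node of $Z$ is a junction, and the factor 2 in Lemma 5 is included in $c_f$. □

# Chapter 4. Bounding the Number of Junctions

Consider an energy on labelings of $V_d$ of the form
$$\mathcal E(f)=\sum_{(z,v)}a(z,v)\,\mathbf 1[f(z)\ne f(z-v)]+\sum_zb(z,f(z)).$$
Assume that, for some $B\ge1$ and all arguments,
$$\frac1B\le a(z,v)\le B,\qquad|a(z,v)-a(z',v)|\le\frac Bd|z-z'|,\qquad0\le b(z,i)\le\frac Bd.\tag{4.1}$$
Call a node *deep* if all its coordinates are at least $d/B$.

**Theorem 8.** *There is $\delta>0$, computable from $k$ alone and with $1/\delta=2^{O(k^2)}$, such that the following holds. If (4.1) holds and $f$ minimizes $\mathcal E$ over all labelings, then $f$ has at most $CB^{4k}d^{\,n-1-\delta}$ deep junctions.*

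The proof adapts three ideas from geometric measure theory.

- Lemma 11 is a lattice version of the infiltration lemma for minimal partitions [18, 12], proved by De Giorgi's iteration.
- Summing multiple crossings of lines over scales follows Cheeger, Kleiner, and Naor [8].
- Iterating a local saving to obtain a power saving is the method used for singular sets of Mumford–Shah minimizers, as in [16].

## 4.1 Normalizing the weights

Set $h=B^2$ and $\rho=d/(12nB^2)$. If $\rho<1$, the bound $(d+1)^n$ on the total number of nodes proves the theorem for any $\delta\le1$. We therefore assume $\rho\ge1$.

Fix a deep node $z_0$. Regard $R$ as the edge set of the complete graph on $[k]$, weighted by $a(z_0,\cdot)$. Let $v_1,\dots,v_n$ form a maximum-weight spanning tree. Put
$$\omega_j=a(z_0,v_j),\qquad\omega=\max_j\omega_j,\qquad\ell_j=\omega/\omega_j\in[1,h],\qquad\Omega=\prod_j\ell_j.$$

The vectors $v_j$ form a basis of the lattice $H_0\cap\mathbb Z^k$. Give the lattice point $z=z_0+\sum_jt_jv_j$ the *position*
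$$y(z)=(\ell_1t_1,\dots,\ell_nt_n).$$
We write $\|\cdot\|$ for the maximum norm on positions. Up to sign, $t_j$ is the sum of the coordinates of $z-z_0$ on one side of the tree edge $v_j$. Hence
$$|z-z'|/n\le\|y(z)-y(z')\|\le h|z-z'|.\tag{4.2}$$

We now identify lattice points with their positions. The *cell* of a point is the box centered there with sides $\ell_1,\dots,\ell_n$. For a set $S$ of lattice points, let $\mu(S)=\Omega\cdot\#S$ be the volume of its cells. Let $Q(y,r)$ be the set of lattice points within distance $r$ of the position $y$.

By (4.2), every point $z$ in or adjacent to $Q(0,5\rho)$ satisfies
$$|z-z_0|\le6n\rho=d/(2B^2).$$
Such a point belongs to $V_d$. By (4.1), each edge in direction $v$ that meets $Q(0,5\rho)$ has weight within a factor 2 of $a(z_0,v)$.

Multiply the energy by $\Omega/\omega$. The nodes of $Q(0,5\rho)$ and their incident edges then have three properties.

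- **(P1)** An edge in direction $v_j$ has weight at least $\Omega/(2\ell_j)$, which is half the area of the face between its two cells.
- **(P2)** An edge with endpoints $y,y'$ has weight at most $2\Omega/\|y-y'\|$.
- **(P3)** Every node cost lies in $[0,\Omega/\rho]$.

Property (P1) is immediate. For (P2), each $v\in R$ is a signed sum of the $v_j$ along a path of the tree. Maximality of the tree gives $a(z_0,v)\le\omega_j$ for every $j$ on that path, and $\|y-y'\|$ is the largest corresponding $\ell_j$. For (P3), the rescaled node costs are at most $\Omega B^2/d$.

The constants in these three properties do not involve $B$. This is why $\delta$ will depend only on $k$.

## 4.2 Consequences of minimality

**Lemma 9.** *Let $S$ be a set of nodes, and suppose $0<r<r'$ and $\|y\|+r'\le5\rho$. For some $s\in[r,r']$, the edges from $S\cap Q(y,s)$ to the complement of $Q(y,s)$ have total weight at most*
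$$\frac{4m\,\mu(S\cap Q(y,r'))}{r'-r}.$$

*Proof.* Integrate this total weight over $s$. An edge contributes on an interval no longer than the distance between its endpoints, so by (P2) it contributes at most $2\Omega$. Each node meets $2m$ edges. □

**Lemma 10.** *If $\|y\|\le\rho$ and $h\le r\le\rho$, the cut edges meeting $Q(y,2r)$ have total weight at most $(2m+1)9^nr^{n-1}$.*

*Proof.* Apply Lemma 9 to the set of all nodes, with radii $2r$ and $4r$. Give label 1 to all of the resulting $Q(y,s)$. By minimality of $f$ and (P3), the original cut weight meeting $Q(y,s)$ is at most $(2m+1)\mu(Q(y,4r))/r$. Finally, $\mu(Q(y,4r))\le(8r+h)^n$. □

Put $c_0=(28m2^n)^{-n}$.

**Lemma 11.** *Let $\|y\|\le\rho$ and $0<r\le\rho$. Fix two distinct labels, and let $I$ be the set of nodes carrying neither of them. If $\mu(I\cap Q(y,r))\le c_0r^n$, then $I\cap Q(y,r/2)$ is empty.*

*Proof.* Let $r_j=r/2+2^{-j-1}r$ and $\mu_j=\mu(I\cap Q(y,r_j))$. Apply Lemma 9 to $I$ to choose $s\in[r_{j+1},r_j]$, and put $S=I\cap Q(y,s)$.

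Let $X$ be the weight of the edges from $S$ to the complement of $Q(y,s)$. Then $X\le16m2^j\mu_j/r$. Let $Y$ be the weight of the edges from $S$ to the complement of $I$. Every edge leaving $S$ is counted in $X$ or in $Y$.

Give all of $S$ one of the two fixed labels, chosen by a fair coin. Each edge counted in $Y$ was cut and is now cut with probability $1/2$. No edge inside $S$ is cut. Minimality and (P3) give
$$Y/2\le X+\mu(S)/r.$$

The Loomis–Whitney inequality [13] bounds $\mu(S)^{n-1}$ by the product of the areas of the $n$ coordinate projections of the cells of $S$. Their union therefore has surface area at least $2n\,\mu(S)^{1-1/n}$. By (P1), $X+Y\ge\mu(S)^{1-1/n}$. Since $\mu_{j+1}\le\mu(S)\le\mu_j$, we obtain
$$\mu_{j+1}^{1-1/n}\le3X+2\mu_j/r\le56m2^j\mu_j/r.$$

As $56m\,c_0^{1/n}=2^{1-n}$, induction gives $\mu_j\le c_02^{-nj}r^n$. Thus $\mu(I\cap Q(y,r/2))=0$. □

Suppose $y\in Q(0,\rho)$ is a junction and $6\kappa h\le s\le\rho$. By (4.2), three labels occur in $Q(y,s/2)$. Applying Lemma 11 to the two most frequent labels in $Q(y,s)$ shows that
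$$\text{three labels each occupy volume at least }c_0s^n/k\text{ in }Q(y,s).\tag{4.3}$$

## 4.3 Multiple crossings

Let $g:\mathbb R^n\to[k]$ be measurable. Call $(x,t)\in\mathbb R^n\times\mathbb R^n$ *bad* if the sequence
$$g(x),\ g(x+t),\ g(x+2t),\ g(x+3t),\ g(x+4t)$$
changes value at least twice.

**Lemma 12.** *Suppose three labels each occupy volume at least $\lambda u^n$ in the cube of radius $u$ about $y$. Then the bad pairs with $\|x-y\|\le7u$ and $\|t\|\le6u$ have measure at least $\lambda^3u^{2n}/(2\cdot4^n)$.*

*Proof.* The ordered triples $(p,q,r)$ in the cube with three distinct labels have measure at least $6\lambda^3u^{3n}$. Put $c=(p+q)/2$. By the symmetry between $p$ and $q$, at least half of these triples satisfy $g(c)\ne g(q)$.

For such a triple, define $p'=2p+2q-3r$ and $q'=3r-2p$. We claim that one of the four pairs
$$(p,\,c-p),\qquad(r,\,c-r),\qquad(p',\,q-p'),\qquad(p,\,r-p)$$
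is bad. Suppose that none is.

1. The first progression visits $p,c,q$ in order, so $g(c)=g(p)$.
2. The second visits $r,c,p'$ in order, so $g(p')=g(p)$.
3. The third visits $p',q,q'$ in order, so $g(q')=g(q)$.
4. The fourth visits $p,r,q'$ in order, so $g(q')=g(r)$.

This contradicts $g(q)\ne g(r)$ and proves the claim.

All four pairs lie in the stated range. In the four cases, fix $r$, $p$, $p$, and $q$, respectively. The pair is then an affine function of the other two points, with determinant of absolute value at least $2^{-n}$. The fixed point ranges over volume $(2u)^n$. If $M$ is the measure in question, it follows that
$$3\lambda^3u^{3n}\le4\cdot2^n(2u)^nM.\qquad\square$$

## 4.4 Counting junctions

Let $J$ be the set of junctions in $Q(0,\rho)$.

**Lemma 13.** *There is an integer $T=2^{O(k^2)}$, computable from $k$, with the following property. Suppose $\|y\|\le\rho$ and $6\kappa h4^T\le r\le\rho$. For some $j\in\{1,\dots,T\}$, the set $J\cap Q(y,r)$ is covered by at most $\frac124^{j(n-1)}$ sets $Q(y',4^{-j}r)$ with $y'\in J$.*

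*Proof.* Let $g$ agree with $f$ on the cells of $Q(y,2r)$ and equal 1 elsewhere. These cells form a box with sides at most $5r$. By Lemma 10 and (P1), the total area $P$ of the faces across which $g$ changes satisfies
$$P\le8m9^nr^{n-1}.$$

Let $D(t)$ be the volume of $\{x:g(x)\ne g(x+t)\}$. Moving one coordinate at a time shows that $D(t)\le\|t\|P$. Define $A(s)$ to be $1/s$ times the average of $D(t)$ over $\|t\|\le s$. Then $0\le A(s)\le P$.

The number of changes along a five-term progression is at least
$$\mathbf 1[g(x)\ne g(x+4t)]+\mathbf 1[(x,t)\text{ is bad}].$$
For fixed $t$, the bad starting points therefore have volume at most $4D(t)-D(4t)$. Integrating over $t$, the bad pairs with $\|t\|\le s$ have measure at most
$$4s(2s)^n\bigl(A(s)-A(4s)\bigr).\tag{4.4}$$

Put $s_j=4^{-j}r$. For $1\le j\le T$, choose a maximal subset of $J\cap Q(y,r)$ with pairwise distances greater than $s_j$, and let $N_j$ be its size. The sets $Q(y',s_j)$ about its points cover $J\cap Q(y,r)$, and each lies in $Q(y,2r)$.

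By (4.3), Lemma 12 applies at each chosen $y'$, with $u=2s_j$ and $\lambda=c_0/(k2^n)$. It supplies bad pairs of measure at least $\lambda^3s_j^{2n}/2$, with $\|x-y'\|\le14s_j$ and $\|t\|\le12s_j$. By packing, any $x$ is within $14s_j$ of at most $29^n$ chosen points. Hence (4.4) gives
$$N_js_j^{n-1}\le96\cdot696^n\lambda^{-3}\bigl(A(12s_j)-A(12s_{j-1})\bigr).$$

The right side telescopes, so
$$\sum_{j=1}^TN_js_j^{n-1}\le C'r^{n-1},\qquad C'=96\cdot696^n\lambda^{-3}\cdot8m9^n=2^{O(k^2)}.$$
With $T=\lceil2C'\rceil$, some term is at most $r^{n-1}/2$. □

*Proof of Theorem 8.* Put $\delta=1/(2T)$ and $r_*=6\kappa h4^T$. We claim that, for $\|y\|\le\rho$ and $1\le r\le\rho$,
$$\#(J\cap Q(y,r))\le3^nr_*^2\,r^{n-1-\delta}.$$
For $r<r_*$, this follows from $\#Q(y,r)\le(3r)^n$. For larger $r$, use Lemma 13 and induction on $\lfloor\log_4r\rfloor$. The induction closes because
$$\tfrac124^{j(n-1)}(4^{-j}r)^{n-1-\delta}=\tfrac124^{j\delta}r^{n-1-\delta}\le r^{n-1-\delta}.$$

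Thus $\#J\le CB^4d^{\,n-1-\delta}$. By (4.2), $J$ includes every junction $z$ with $|z-z_0|\le\rho/h$. Let $z_0$ range over a maximal set of deep nodes at pairwise distances greater than $\rho/h$. This set has at most $(3dh/\rho)^n=(36nB^4)^n$ members. Summing their bounds proves the theorem. □

# Chapter 5. Upper Bounding the Integrality Gap

Set $\alpha_k=\delta/(5k^2)$ and $\varepsilon=d^{-\alpha_k}$. Take $d$ large enough that $\varepsilon\le1/2$ and $\varepsilon d/(4k)\ge\kappa+1$.

## 5.1 The cutting scheme

Let $U\in H_1$ be random, with density proportional to $\max(0,\min_iu_i-1/(2k))$. This density is bounded and Lipschitz, with constants computable from $k$. For $x\in\Delta_k$, put
$$X(x)=d\bigl((1-\varepsilon)x+\varepsilon U\bigr).$$
All coordinates of $X(x)$ are at least $\varepsilon d/(2k)$. Its density is at most $C(\varepsilon d)^{-n}$ and has Lipschitz constant at most $C(\varepsilon d)^{-n-1}$.

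A distribution on labelings of $V_d$ now defines a cutting scheme.

1. Independently draw a labeling $f$, the point $U$, and the map $L$ of Lemma 5.
2. Give each $x\in\Delta_k$ the label $L(F(X(x)))$, where $F$ interpolates $f$.
3. Correct the vertices by Lemma 6.

Put $\pi_i(z)=\mathrm E_U\,\psi(X(e^i)-z)$, so that $\sum_z\pi_i(z)=1$. Given $f$, the expected number of vertices mislabeled in step 2 is
$$\operatorname{err}(f)=\sum_i\sum_z\pi_i(z)\,\mathbf 1[f(z)\ne i].$$
For $x\in\Delta_k$ and $v\in R$, define
$$\Phi_f(x,v)=d\sum_zc_f(z,v)\,\mathrm E_U\,\psi_v(X(x)-z)+4\operatorname{err}(f).$$
The map $X$ takes aligned segments to aligned segments and multiplies lengths by at most $d$. By Lemmas 6 and 7, the scheme has density at most
$$\sup_{x,v}\mathrm E_f\,\Phi_f(x,v).\tag{5.1}$$

## 5.2 Choosing the distribution

**Lemma 14.** *For every finitely supported probability distribution $\nu$ on $\Delta_k\times R$, some labeling $f$ satisfies $\mathrm E_\nu\Phi_f\le\gamma_k(d)+C\varepsilon$.*

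*Proof.* Define
$$W(z,v)=d\sum_x\nu(x,v)\,\mathrm E_U\,\psi_v(X(x)-z).$$
Then $\sum_{z,v}W(z,v)=d$, and
$$\mathrm E_\nu\Phi_f=\sum_{z,v}W(z,v)c_f(z,v)+4\operatorname{err}(f).\tag{5.2}$$

Construct a weighted grid graph $G$ as follows. Give each edge $(z,v)$ the weight $W(z,v)+\varepsilon d^{1-n}$. Then, for each $i$ and $z$, add $4\pi_i(z)$ to every edge of a shortest path from terminal $i$ to $z$.

If $\pi_i(z)>0$, this path has at most $\varepsilon d+\kappa\le2\varepsilon d$ edges. The whole grid has at most $m(2d)^n$ edges. Therefore $\operatorname{vol}(G)\le1+(m2^n+8k)\varepsilon$. By the definition of $\gamma_k(d)$, which is at most $3/2$,
$$w_0(G)\le\gamma_k(d)+C\varepsilon.\tag{5.3}$$

Consider the energy of Chapter 4 with
$$a(z,v)=\varepsilon+d^{n-1}W(z,v),\qquad b(z,j)=4d^{n-1}\sum_{i\ne j}\pi_i(z).$$
A $k$-way cut that does not give $z$ label $i$ must cut the added path from terminal $i$ to $z$. Every $k$-way cut of $G$ thus costs at least $d^{1-n}$ times its energy. Let $f$ minimize $\mathcal E$ over all labelings. Then
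$$d^{1-n}\mathcal E(f)\le w_0(G).\tag{5.4}$$

Convolution with $\psi$ or $\psi_v$ preserves the bounds on the density of $X(x)$. Hence $a\le C\varepsilon^{-n}$, the Lipschitz constant of $a(\cdot,v)$ is at most $C\varepsilon^{-n-1}/d$, and $b\le C\varepsilon^{-n}/d$. So (4.1) holds with $B=C\varepsilon^{-k}$, where we take $C\ge4k$.

If $W(z,v)>0$, every coordinate of $z$ is at least $\varepsilon d/(2k)-\kappa\ge d/B$. Such a node is deep. Since $W\le Bd^{1-n}$, Theorem 8 gives
$$\sum_{z\text{ a junction}}\ \sum_vW(z,v)\le CB^{4k+1}d^{-\delta}\le C\varepsilon^{5k^2-k(4k+1)}\le C\varepsilon.$$

The right side of (5.2) is at most $d^{1-n}\mathcal E(f)$ plus this last sum. Equations (5.3) and (5.4) finish the proof. □

*Proof of Theorem 1.* Consider any finite set of pairs $(x,v)$. By Lemma 14 and the minimax theorem, some distribution on labelings satisfies
$$\mathrm E_f\Phi_f(x,v)\le\gamma_k(d)+C\varepsilon$$
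on that set. The distributions form a compact set, and each constraint is closed. One distribution therefore satisfies the constraints for all $(x,v)$. By (5.1), it gives the required density.

The quantities $\Phi_f(x,v)$ depend linearly on the vector formed by the numbers $c_f(z,v)$ and $\operatorname{err}(f)$. This vector has at most $m(d+1)^n+1$ entries. By Carathéodory's theorem, the distribution can be supported on at most $m(d+1)^n+2\le k^2(d+1)^{k-1}$ labelings. □

# Chapter 6. Increasing the Number of Terminals

We now turn a scheme for $k$ terminals into one for any $K>k$ terminals. Small coordinates are collected in one spare coordinate, which plays a role like that of the extra label in [1]. The remaining mass is hashed into $k-1$ buckets.

*Proof of Theorem 2.* We may assume $k\ge9$, since $\tau_\infty\le3/2$.

**A symmetric scheme.** Let $N$ be a scheme given by Theorem 4, symmetrized by a uniformly random permutation of the terminals. Exchanging coordinates $j$ and $j'$ moves a point $y$ by $|y_j-y_{j'}|$. Hence
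$$\Pr[N(y)=j]\le\Pr[N(y)=j']+\tfrac32(y_j+y_{j'}).$$
Averaging over $j'\in[k]$ gives
$$\Pr[N(y)=j]\le4\max(y_j,1/k).\tag{6.1}$$

**The labeling.** Choose $\eta$ uniformly from $[k^{-1/2},2k^{-1/2}]$. Put each $i\in[K]$ independently into a uniformly random bucket among $I_1,\dots,I_{k-1}$. For $x\in\Delta_K$, define
$$u_i=\max(x_i-\eta,0),\qquad y_j=\sum_{i\in I_j}u_i\quad(j<k),\qquad y_k=\sum_i\min(x_i,\eta).$$
Splitting $x_i$ into $u_i$ and $\min(x_i,\eta)$ preserves distances, and merging coordinates cannot increase them. So $x\mapsto y$ is a nonexpanding map into $\Delta_k$.

For $j<k$, put $Z_j=\max(y_j,1/k)$. Let $q^j\in\Delta_K$ give mass $u_i/Z_j$ to each $i\in I_j$, with any remaining mass added to label $K$.

Draw $N$, and a map $L$ for $K$ labels, independently of each other and of the choices above. If $N(y)=j<k$, label $x$ by $L(q^j)$. If $N(y)=k$, label it by $K$.

**Separation.** Fix $x,x'$ with $|x-x'|\le1/k$, and use primes for quantities belonging to $x'$. The probability that $N(y)\ne N(y')$ is at most $\tau_k|x-x'|$.

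Condition on $\eta$ and the buckets. Since $\sum_{i\in I_j}u_i'\le Z_j'$ and $|Z_j-Z_j'|\le\sum_{i\in I_j}|u_i-u_i'|$, we have
$$|q^j-q'^j|\le\sum_{i\in I_j}\left|\frac{u_i}{Z_j}-\frac{u_i'}{Z_j'}\right|\le\frac2{Z_j}\sum_{i\in I_j}|u_i-u_i'|.$$
By (6.1) and Lemma 5,
$$\Pr\bigl[N(y)=j,\ L(q^j)\ne L(q'^j)\bigr]\le16\sum_{i\in I_j}|u_i-u_i'|.\tag{6.2}$$

Call $i$ *active* if $\max(x_i,x_i')>\eta$. There are at most $2\sqrt k$ active indices. Call an active index *unsafe* if its bucket contains another active index, or if $\min(x_i,x_i')<\eta+1/k$.

If bucket $I_j$ has no unsafe index, then $q^j=q'^j$. In every other bucket, all active indices are unsafe. Thus only unsafe indices need to be counted when (6.2) is summed over $j$.

Now remove the conditioning. The first cause of unsafety has probability at most $2\sqrt k/(k-1)\le3/\sqrt k$. The second confines $\eta$ to an interval of length at most $2/k$, so it has probability at most $2/\sqrt k$. The total probability of separation within buckets is therefore at most
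$$16\cdot\frac5{\sqrt k}\sum_i|x_i-x_i'|=\frac{160}{\sqrt k}|x-x'|.$$

**The vertices.** If $i\in I_j$, the vertex $e^i$ maps to $(1-\eta)e^j+\eta e^k$, and $q^j=e^i$. This vertex is mislabeled with probability at most $\frac32\mathrm E\,\eta\le3/\sqrt k$. Lemma 6 adds at most $12/\sqrt k$ to the density.

We conclude that $\tau_K\le\tau_k+172/\sqrt k$ for every $K>k$. □

# Chapter 7. Conclusion

For fixed $k$, the grid program that Shin used for lower bounds also bounds the integrality gap from above, with an error polynomially small in the mesh. Labelings of the same grid describe a cutting scheme that meets this upper bound. Together with the bound in the number of terminals, this gives a terminating procedure for approximating $\tau_\infty$ to any prescribed accuracy.

## 7.1 Future work

We have not determined $\tau_k$ for any $k\ge4$. Nor have we settled Shin's conjectures that side-parallel cuts suffice for an optimal scheme, since our scheme may use arbitrary labelings of the grid.

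The exponent $\alpha_k$ is very small. It would be useful to know whether the error is $O_k(1/d)$, as it is for three terminals. A first step would be to decide whether Theorem 8 holds with $\delta=1$ for some minimizer. It is also natural to ask whether the rate in Theorem 2 can be improved to $O(1/k)$.
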